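\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Dimension-Free Cost of Control Synthesis for\\ Sampled Switched Systems that Contract in the Euclidean Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of symbolic control synthesis for contracting sampled switched systems of arbitrary dimension and stiffness. The $N$ modes have a Euclidean \emph{one-sided Lipschitz} constant $\lambda<0$ and speed at most $M$ on an invariant convex set. For a margin $\eps$, let $\kappa=M/(|\lambda|\eps)\ge1$. From a given initial point, and for any sampling period $\tau\le1/|\lambda|$, a safety and recurrence problem can be solved up to the margin $\eps$ with $N^{O(\kappa^2)}$ steps of the \emph{forward Euler method}. Our main result is that no method based on pointwise evaluations has a smaller order of exponent. For large $\kappa$ and $|\lambda|\tau\le(10\kappa)^{-2}$, one needs $N^{\Omega(\kappa^2)}$ evaluations in dimension $O(N\kappa^2)$, even for two modes that differ by a constant vector. The same bounds hold for the number of balls that cover the reachable set. We also prove that a contracting system of dimension $O(\kappa^4\log N)$ reproduces the trajectories from the initial point within $\eps$, for all switching rules and all times, although a linear subspace may need dimension $N^{\Omega(\kappa^2)}$. For the maximum norm there is no covering bound in terms of $N$ and $\kappa$.
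\end{abstract}

\section{Introduction}

Le Co\"ent, De Vuyst, Chamoin and Fribourg \cite{LDCF} showed that guaranteed controllers for sampled switched systems can be built with very simple tools. Sets of states are Euclidean balls, their centers move by Euler steps, and a \emph{one-sided Lipschitz} (OSL) constant governs their radii. Their comparison with a Runge--Kutta tool has no clear winner, and they report that the running time goes mainly into finding the balls and the switching patterns. This raises two questions. How large must that search be? Can a better integrator, or a smaller model, avoid it?

Consider a system $\dot x=f_{\sigma(t)}(x)$ in $\R^n$ with $N$ modes and sampling period $\tau$. A grid of states has size exponential in $n$. A list of all patterns has size exponential in $1/\tau$. The usual way of shortening that list relies on a Lipschitz constant $L$, which also enters the error bound of \cite{LDCF}. The OSL condition is most useful when $n$, $1/\tau$ and $L$ are all large, as for a rapidly switched, finely discretized dissipative equation.

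We give bounds that involve none of these three quantities. Assume that the modes have OSL constant $\lambda<0$ and speed at most $M$ on an invariant convex set. Fix an initial point and a margin $\eps$, and let $\kappa=M/(|\lambda|\eps)\ge1$. The lower bounds below are worst-case bounds for large $\kappa$ and $|\lambda|\tau\le(10\kappa)^{-2}$.
\begin{itemize}
\item The number of balls of radius $\eps$ needed to cover the reachable set is $N^{\Theta(\kappa^2)}$ when the dimension is unrestricted. For two modes in a given dimension $n\ge4$, its logarithm is of order $n\ln(1+\kappa^2/n)$ (Theorems \ref{th:cover} and \ref{th:lower}).
\item If $|\lambda|\tau\le1$, Euler's method solves the safety and recurrence problem up to the margin $\eps$ with $N^{O(\kappa^2)}$ evaluations. Every algorithm that evaluates the fields or their derivatives at points needs $N^{\Omega(\kappa^2)}$ evaluations (Theorems \ref{th:synth} and \ref{th:lower}).
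\item Every such system has a contracting reduced model of dimension $O(\kappa^4\ln N)$, with error $\eps$ for all switching rules and all times. Models of this kind may need dimension $\Omega(\kappa^2\ln N)$, while linear subspaces may need dimension $N^{\Omega(\kappa^2)}$ (Theorems \ref{th:reduce} and \ref{th:lower}).
\end{itemize}

The first two upper bounds come from classical ideas. The main work is in the lower bounds and the reduced model. For the lower bounds we construct one autonomous contracting field of bounded speed which, driven by a scalar input, stores $k$ numbers of size $1/k$ in $k$ orthogonal coordinates in unit time. The numbers are moved in blocks of doubling length. A block of $2^\ell$ numbers has Euclidean norm only $2^{\ell/2}/k$, and this leaves enough room to pay for the dissipation that the OSL condition demands.

\medskip
\noindent{\bf Plan.} Section \ref{sec:rw} reviews earlier work. Section \ref{sec:osl} sets out the hypotheses and bounds the number of balls. Sections \ref{sec:synth} and \ref{sec:reduce} treat control synthesis and model reduction. Section \ref{sec:ex} contains the examples that give the lower bounds, and Section \ref{sec:fr} lists what remains open.

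\section{Related work}\label{sec:rw}

Symbolic models of incrementally stable switched systems were built on grids in \cite{GPT}. The models of \cite{LGG} use mode sequences as states. Their size does not depend on $n$, but its logarithm grows like $1/\tau$. For Lipschitz fields, fast switching can be replaced by switching with period $h$ at the price of an error $O(h)$, with a constant that depends on $L$ \cite{SBD}.

The rate $\sqrt h$ for Euler's scheme under OSL conditions goes back to Donchev and Farkhi \cite{DF}, and the choice of mode in Lemma \ref{lem:aim} is the extremal aiming of Krasovskii and Subbotin \cite{KS}. We claim no novelty for Theorem \ref{th:euler}, which we prove in the form we need. Theorem \ref{th:cover} is a nonlinear version of Maurey's bound for the convex hull of $N$ points \cite{Pisier}. That bound is sharp when $N$ is a large power of $\kappa$ \cite{Schutt}. It is far from sharp for fixed $N$, since the hull of two points is a segment. We show that for OSL systems it is sharp for every $N\ge2$. Hiding a bump in one of many disjoint regions is a standard way to bound the number of queries; see \cite{CT}. Limits on reachability by sampling a set of initial states are studied in \cite{LTSM}. In our examples the initial state is a single point.

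Reduced models with guaranteed errors are given in \cite{BWSN} by incremental balanced truncation, and in \cite{LF} for reaction--diffusion equations under OSL conditions. Systems with fading memory can be approximated by a linear system followed by a nonlinear readout \cite{BC}, and random projections of related polynomial models are studied in \cite{CGGOT}. We take from \cite{CDPW} the idea of obtaining Lipschitz encoders and decoders from a covering, by the Johnson--Lindenstrauss lemma and Kirszbraun's theorem. Theorem \ref{th:reduce} adds reduced \emph{dynamics} with nearly the same OSL constant and speed.

\section{Sampled switched systems with a negative OSL constant}\label{sec:osl}

\subsection{Hypotheses}

We study the system
\begin{equation}\label{eq:sys}
\dot x(t)=f_{\sigma(t)}(x(t)),\qquad x(t)\in\R^n,\qquad \sigma(t)\in U=\{1,\dots,N\},\quad N\ge2 .
\end{equation}
A switching rule $\sigma$ is \emph{admissible} if it is constant on each interval $[k\tau,(k+1)\tau)$. The solution from $x^0$ is written $\phi_\sigma(t;x^0)$. Norms are Euclidean, and $B(x,r)$ is a closed ball. We assume that, for some closed convex set $T$ and all $j\in U$:
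\begin{itemize}
\item[(H0)] $f_j$ is locally Lipschitz and $T$ is forward invariant under $f_j$;
\item[(H1)] $\langle f_j(x)-f_j(y),x-y\rangle\le\lambda\|x-y\|^2$ for $x,y\in T$, where $\lambda<0$;
\item[(H2)] $\|f_j(x)\|\le M$ for $x\in T$.
\end{itemize}
It follows that $T$ has diameter at most $2M/|\lambda|$, and that
\begin{equation}\label{eq:contract}
\|\phi_\sigma(t;x)-\phi_\sigma(t;y)\|\le e^{\lambda t}\|x-y\|\qquad(x,y\in T).
\end{equation}

Fix $x^0\in T$. The \emph{reachable set} $X$ consists of the points $\phi_\sigma(t;x^0)$ with $t\ge0$ and $\sigma$ admissible. The margin $\eps$ is always such that
\[
\kappa=\frac{M}{|\lambda|\,\eps}\ge1 .
\]
A change of the units of time and length preserves $\kappa$ and $|\lambda|\tau$, so in proofs we may prescribe the values of $\lambda$ and $M$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

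\begin{remark}
If (H1) holds on all of $\R^n$, the ball of center $x^0$ and radius $\max_j\|f_j(x^0)\|/|\lambda|$ is invariant and can serve as $T$.
\end{remark}

\subsection{Euler polygons}

Let $\Pi$ be the nearest-point projection onto $T$. Given a step $h$, a point $y_0\in T$ and a word $w=j_0j_1\cdots$ of modes, let
\[
y_{k+1}=\Pi\bigl(y_k+hf_{j_k}(y_k)\bigr).
\]
The \emph{Euler polygon} $\tilde\phi_w(t;y_0)$ is the piecewise linear curve equal to $y_k$ at time $kh$. We write $\phi_w$ for the exact solution that uses mode $j_k$ on $[kh,(k+1)h)$.

\begin{lemma}\label{lem:aim}
Let $\mu,h>0$ with $\mu h\le1$, and let $\gamma\ge0$. In a Euclidean space, let $x(\cdot)$ be a $V$-Lipschitz curve on $[0,h]$, let $y$ be a point, and let $(v_j)$ be finitely many vectors of norm at most $V$. Suppose that for almost every $t$ some convex combination $v(t)$ of the $v_j$ satisfies
\[
\langle\dot x(t)-v(t),x(t)-y\rangle\le-\mu\|x(t)-y\|^2+\gamma .
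\]
Then there is an index $j$ such that
\[
\|x(h)-y-hv_j\|^2\le(1-\mu h)\|x(0)-y\|^2+2\gamma h+8V^2h^2 .
\]
\end{lemma}

\begin{proof}
Put $e=x(0)-y$ and choose $j$ to maximize $\langle e,v_j\rangle$. For almost every $t$,
\[
\langle e,\dot x(t)-v_j\rangle\le\langle e,\dot x(t)-v(t)\rangle\le-\mu\|x(t)-y\|^2+\gamma+2V^2t .
\]
Moreover $\|x(t)-y\|^2\ge\frac12\|e\|^2-V^2t^2$. Hence
\begin{align*}
\|x(h)-y-hv_j\|^2&\le\|e\|^2+2\int_0^h\langle e,\dot x-v_j\rangle\,dt+4V^2h^2\\
&\le(1-\mu h)\|e\|^2+2\gamma h+6V^2h^2+\tfrac23\mu V^2h^3 .\qedhere
\end{align*}
\end{proof}

\begin{definition}
An $M$-Lipschitz curve $x:[0,\infty)\to T$ is a \emph{$\gamma$-solution} of \eqref{eq:sys} if, for almost every $t$, some convex combination $f^t$ of the fields $f_j$ satisfies
\[
\langle\dot x(t)-f^t(y),x(t)-y\rangle\le\lambda\|x(t)-y\|^2+\gamma\qquad\text{for all }y\in T .
\]
\end{definition}

\begin{theorem}\label{th:euler}
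Assume (H0--H2) and $|\lambda|h\le1$. For every $\gamma$-solution $x$ there is a word $w$ such that
\[
\|x(t)-\tilde\phi_w(t;x(0))\|\le4\sqrt{(\gamma+M^2h)/|\lambda|}\qquad(t\ge0).
\]
Moreover $\|\phi_w(t;y)-\tilde\phi_w(t;y)\|\le4M\sqrt{h/|\lambda|}$ for every word $w$, every $y\in T$ and every $t\ge0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:aim} on each step, with $\mu=|\lambda|$, $V=M$ and $v_j=f_j(y_k)$. The projection does not increase the distance to a point of $T$. By induction, $\|x(kh)-y_k\|^2\le(2\gamma+8M^2h)/|\lambda|$. On each step, $x$ stays within $Mh\le M\sqrt{h/|\lambda|}$ of its linear interpolant. This gives the first bound. For the second, take $x=\phi_w$ and $\gamma=0$, and apply the lemma with the single vector $f_{j_k}(y_k)$.
\end{proof}

\subsection{Covering the reachable set}

To approximate only the endpoint of a trajectory, we may use long steps in the distant past. Consider the \emph{graded grid} $t_k=4\ln k$, $4\le k\le K$. Its steps $h_k=t_{k+1}-t_k$ satisfy
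\[
h_k\le1,\qquad (k+1)h_k\le5,\qquad 1-h_k/2\le k^2/(k+1)^2 .
\]
Suppose that Lemma \ref{lem:aim} is applied on each step with $\mu=1/2$, and let $\Delta_k$ be the squared error at time $t_k$. Then $(k+1)^2\Delta_{k+1}\le k^2\Delta_k+10(k+1)\gamma+200V^2$. Summing gives
\begin{equation}\label{eq:graded}
\Delta_K\le\frac{16\Delta_4}{K^2}+10\gamma+\frac{200V^2}{K}.
\end{equation}

\begin{theorem}\label{th:cover}
Under (H0--H2), the set $X$ is covered by at most $(N+1)^{816\kappa^2}$ balls of radius $\eps$. If $n\le\kappa^2$, then $(N+1)^{816n}(3\kappa/\sqrt n)^n$ such balls suffice.
\end{theorem}

\begin{proof}
Take $\lambda=-1$, $M=1$ and $x^0=0$, so that $T\subseteq B(0,2)$. Add an \emph{idle mode} $f_0(x)=-x$. It satisfies (H1), has norm at most $2$ on $T$, and vanishes at $0$. Given a point of $X$, extend a trajectory leading to it by the value $0$ at negative times, using the idle mode. Shift time so that the point is reached at time $t_K$.

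Start from $y_4=0$ and take projected Euler steps on the graded grid, with modes chosen by Lemma \ref{lem:aim}. Here $V=2$, $\gamma=0$ and $\Delta_4\le4$, so \eqref{eq:graded} gives $\Delta_K\le816/K$. There are at most $(N+1)^{K-4}$ possible points $y_K$. The choice $K=\lceil816\kappa^2\rceil$ proves the first claim.

For the second, apply the first with radius $\eps\kappa/\sqrt n$. A ball of that radius is covered by at most $(3\kappa/\sqrt n)^n$ balls of radius $\eps$.
\end{proof}

\begin{remark}
On a bounded horizon the sign of $\lambda$ is not important. If (H1) holds with $\lambda\ge0$ and $\lambda h\le1$, the proof of Lemma \ref{lem:aim} gives the factor $1+4\lambda h$ in place of $1-\mu h$. Thus for $k\ge\lambda t$, the points reachable at time $t$ are covered by $N^k$ balls of radius $3Mte^{2\lambda t}/\sqrt k$.
\end{remark}

\section{Application to safety and recurrence}\label{sec:synth}

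Let $R\subseteq S$ be closed sets. An admissible rule is \emph{correct} if its trajectory from $x^0$ stays in $S$ and lies in $R$ at arbitrarily large times. A \emph{pattern} is a finite list of modes with holding times that are multiples of $\tau$.

\begin{definition}\label{def:problem}
To solve the \emph{synthesis problem with margin $\eps$} is to give one of the following answers.
\begin{enumerate}
\item Two patterns $w_0,w_1$ such that, under the rule $w_0w_1w_1\cdots$, the trajectory from $x^0$ stays within $\eps$ of $S$ and comes within $\eps$ of $R$ during every repetition of $w_1$.
\item The statement, which must be true, that no admissible rule is correct.
\end{enumerate}
\end{definition}

Shrinking $R$ and $S$ by $\eps$ beforehand turns the first answer into an exact guarantee. By \eqref{eq:contract}, the same rule controls the whole set $B(x^0,\delta)\cap T$, with an additional margin $\delta e^{\lambda t}$.

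\begin{theorem}\label{th:synth}
Assume (H0--H2) and $|\lambda|\tau\le1$. The synthesis problem with margin $\eps$ can be solved with at most $N^{C\kappa^2}$ projected Euler steps, as many evaluations of the distances to $R$ and $S$, and $nN^{C\kappa^2}$ further arithmetic operations.
\end{theorem}

\begin{proof}
Take $\lambda=-1$ and $M=1$, and put $\eta=\eps/21$. Choose $h\in[\eta^2/32,\eta^2/16]$ such that $h/\tau$ or $\tau/h$ is an integer. By Theorem \ref{th:euler}, each polygon is within $\eta$ of the corresponding exact solution. Let $\Theta\in[1,2]$ be a multiple of $\max(h,\tau)$. A \emph{block} is a word of $\Theta/h$ letters whose rule switches only at multiples of $\max(h,\tau)$. Blocks are patterns, and there are at most $N^{C\kappa^2}$ of them.

We build a graph, beginning with the node $x^0$. For each node $y$ and each block $w$, we compute the polygon $\tilde\phi_w(\cdot\,;y)$ on $[0,\Theta]$. If its endpoint is within $4\eta$ of an existing node, we draw an edge labeled $w$ from $y$ to one such node. Otherwise the endpoint becomes a new node, and the edge goes there.

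Every node lies on a polygon that starts at $x^0$ and follows a sequence of blocks. It is therefore within $\eta$ of a point of $X$. Distinct nodes are more than $4\eta$ apart, so the associated points of $X$ are more than $2\eta$ apart. Theorem \ref{th:cover} with radius $\eta$ bounds the number of nodes by $N^{C\kappa^2}$.

A sequence of blocks defines a path from $x^0$ in the graph, hence a succession of polygons. Let $e_i$ be the distance between the exact solution at time $i\Theta$ and the $i$th node of the path. By \eqref{eq:contract}, $e_{i+1}\le e^{-1}e_i+5\eta$, so $e_i\le8\eta$. Thus the exact solution is within $9\eta$ of these polygons at all times.

Keep only the edges whose polygon has all its vertices within $11\eta$ of $S$. Mark those whose polygon has a vertex within $12\eta$ of $R$. Search for a path from $x^0$ to a cycle that contains a marked edge. If there is one, output the labels of the path and of the cycle. Each side of a polygon has length at most $h\le\eta$, so this answer is valid with margin $21\eta=\eps$.

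If there is none, give the second answer. To justify it, suppose that $\sigma$ is correct. Some sequence of blocks has its exact solution within $2\eta$ of $\phi_\sigma$ at all times. If $h\le\tau$ it is $\sigma$ itself, and otherwise it comes from Theorem \ref{th:euler}. The polygons along its path are within $11\eta$ of $\phi_\sigma$. So all edges of this path are kept, and it uses marked edges infinitely often. The graph is finite, so the search would have succeeded.
\end{proof}

\section{Application to model reduction}\label{sec:reduce}

A random projection of the Euler points satisfies the OSL inequality only approximately. The next lemma turns such data into a field that satisfies it exactly. A map $b$ is \emph{monotone} if $\langle b(z)-b(z'),z-z'\rangle\ge0$ for all $z,z'$, and likewise for a set of pairs.

We use two facts about a Hilbert space $H$, due to Debrunner and Flor and to Minty \cite[Chapter II]{Brezis}. First, a monotone set of pairs has a maximal monotone extension $A$ whose values lie in the closed convex hull of the given values. Second, for $s>0$ the Yosida approximation $A_s:H\to H$ is monotone and Lipschitz, and $A_s(Z)\in A(Z-sA_s(Z))$.

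\begin{lemma}\label{lem:extend}
Let $\gamma>0$. Let $(z_i,a_i)_{i\in I}$ be pairs of vectors of $\R^m$ with $\|a_i\|\le V$ and $\langle a_i-a_{i'},z_i-z_{i'}\rangle\ge-\gamma$ for all $i,i'$. Then there is a Lipschitz monotone map $b:\R^m\to B(0,V)$ such that
\[
\langle b(z)-a_i,z-z_i\rangle\ge-\gamma\qquad(z\in\R^m,\ i\in I).
\]
\end{lemma}

\begin{proof}
Let $\rho^2=\gamma/2$ and let $(e_i)$ be the standard basis of $\ell_2(I)$. In $\R^m\oplus\ell_2(I)$, the pairs $Z_i=(z_i,\rho e_i)$, $W_i=(a_i,\rho e_i)$ form a monotone set. Take an extension $A$ as above and write $A_s(z,0)=(b(z),b'(z))$. Then $b$ is monotone, Lipschitz and bounded by $V$, and the coordinates of $b'(z)$ are nonnegative. With $Z=(z,0)$, we get
\[
\langle b(z)-a_i,z-z_i\rangle+\rho^2\ge\langle A_s(Z)-W_i,Z-Z_i\rangle\ge s\langle A_s(Z)-W_i,A_s(Z)\rangle\ge-2s(V^2+\rho^2).
\]
The middle inequality is the monotonicity of $A$. It remains to take $s$ small.
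\end{proof}

\begin{theorem}\label{th:reduce}
Assume (H0--H2) and let $m\ge C\kappa^4\ln N$. There exist a system $\dot z=g_{\sigma(t)}(z)$ in $\R^m$ satisfying (H0--H2) with constants $\lambda/2$ and $16M$, an initial point $z^0$, and $2$-Lipschitz maps $E:\R^n\to\R^m$ and $D:\R^m\to\R^n$, with the following property. For every admissible rule, the solutions from $x^0$ and $z^0$ satisfy
\[
\|z(t)-E(x(t))\|\le\eps\quad\text{and}\quad\|x(t)-D(z(t))\|\le\eps\qquad(t\ge0).
\]
Suppose also that $m\ge C\kappa^2\ln^2(2n)\ln N$, and let $G$ be an $m\times n$ matrix of independent centered Gaussian entries of variance $1/m$. With probability at least $9/10$, such a model exists with the linear map $G$, whatever its norm, in place of $E$.
\end{theorem}

\begin{proof}
Take $\lambda=-1$, $M=1$ and $x^0=0$. It is enough to obtain errors $C\eps$ for $\eps\le1/10$.

\emph{A finite set of Euler points.} The map $x\mapsto-f_j(x)-x$ is monotone and bounded by $3$ on $T$. Lemma \ref{lem:extend} with $\gamma=\eps^2$ gives a monotone map $a_j:\R^n\to B(0,3)$. The field $\hat f_j(y)=-y-a_j(y)$ has OSL constant $-1$ on $\R^n$, and
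\begin{equation}\label{eq:big}
\langle f_j(x)-\hat f_j(y),x-y\rangle\le-\|x-y\|^2+\eps^2\qquad(x\in T,\ y\in\R^n).
\end{equation}
This also holds for the idle mode, with $\hat f_0=f_0$. Let $K=\lceil4/\eps^2\rceil$. Let $Q$ be the set of all points $y_k$, $4\le k\le K$, obtained from $y_4=0$ by steps $y_{k+1}=y_k+h_k\hat f_j(y_k)$ on the graded grid, with $0\le j\le N$. Then $|Q|\le(N+1)^K$. Since $h_k\le1$, we have $Q\subseteq B(0,3)$ and $\|\hat f_j\|\le6$ on $Q$.

\emph{Projection.} The Johnson--Lindenstrauss lemma \cite{JL,Vershynin} and polarization give the following. If $W$ is finite and $m\ge C\eps^{-2}\ln(2|W|)$, then with probability at least $19/20$,
\[
|\langle Gu,Gv\rangle-\langle u,v\rangle|\le\eps\|u\|\,\|v\|\qquad(u,v\in W).
\]
We take for $W$ the set of differences of points of $Q\cup\bigcup_j\hat f_j(Q)$, and fix such a matrix $G$. For $y\in Q$ let $a_{j,y}=-G\hat f_j(y)-\frac12Gy$. Since $0\in Q$, we have $\|a_{j,y}\|\le8$. For $y,y'\in Q$ at distance $d$,
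\[
\langle a_{j,y}-a_{j,y'},Gy-Gy'\rangle\ge d^2-12\eps d-0.55\,d^2\ge-80\eps^2 .
\]
For $j\in U$, Lemma \ref{lem:extend} applied to the pairs $(Gy,a_{j,y})$ gives a monotone map $b_j:\R^m\to B(0,8)$. Put $g_j(z)=-z/2-b_j(z)$ and $z^0=0$. These fields satisfy (H0--H2) on $B(0,16)$ with constants $-1/2$ and $16$. Moreover
\begin{equation}\label{eq:small}
\langle g_j(z)-G\hat f_j(y),z-Gy\rangle\le-\tfrac12\|z-Gy\|^2+80\eps^2\qquad(z\in\R^m,\ y\in Q).
\end{equation}
This also holds for $j=0$, with $g_0(z)=-z$.

\emph{One word for both systems.} Fix a rule and a time $t$. Extend the curve $(x,z)$ by zero to negative times, using the idle mode, and shift $t$ to $t_K$. By \eqref{eq:big} and \eqref{eq:small}, Lemma \ref{lem:aim} applies in $\R^n\oplus\R^m$ to this curve, the point $(y_k,Gy_k)$ and the vectors $(\hat f_j(y_k),G\hat f_j(y_k))$. The parameters are $\mu=1/2$, $\gamma=81\eps^2$ and $V=17$. Since $G$ is linear, the next point is $(y_{k+1},Gy_{k+1})$ with $y_{k+1}\in Q$. As $\Delta_4\le260$, inequality \eqref{eq:graded} yields $y\in Q$ with
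\begin{equation}\label{eq:pair}
\|x(t)-y\|+\|z(t)-Gy\|\le C\eps .
\end{equation}
The map $y\mapsto Gy$ on $Q$ and its inverse are $2$-Lipschitz. By Kirszbraun's theorem they extend to $2$-Lipschitz maps $E$ and $D$ on the whole spaces. The first claim follows from \eqref{eq:pair}.

\emph{The linear encoder.} Let $W'$ be the set of vectors $x-y$ with $x\in X$, $y\in Q$ and norm at most the right side of \eqref{eq:pair}. It does not depend on $G$. By Theorem \ref{th:cover}, for $r\le\eps$ it is covered by $\exp(Cr^{-2}\ln N)$ balls of radius $r$. Let $\xi$ be a standard Gaussian vector in $\R^n$. We apply Dudley's entropy bound \cite{Vershynin} to a net of $W'$ of radius $\eps/\sqrt n$, and bound the remainder using $\mathbb E\|\xi\|\le\sqrt n$. This gives
\[
\mathbb E\sup_{u\in W'}\langle\xi,u\rangle\le\eps+C\sqrt{\ln N}\Bigl(1+\int_{\eps/\sqrt n}^{C\eps}\frac{dr}{r}\Bigr)\le C\sqrt{\ln N}\,\ln(2n).
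\]
Chevet's inequality \cite{Vershynin} then gives
\[
\mathbb E\sup_{u\in W'}\|Gu\|\le C\sup_{u\in W'}\|u\|+\frac{C}{\sqrt m}\,\mathbb E\sup_{u\in W'}\langle\xi,u\rangle\le C\eps .
\]
By Markov's inequality, $\sup_{W'}\|Gu\|\le C\eps$ with probability at least $19/20$. Together with \eqref{eq:pair}, this gives $\|z(t)-Gx(t)\|\le C\eps$.
\end{proof}

\section{Worst-case examples and results}\label{sec:ex}

A \emph{local query} chooses a point and receives the germs of the fields at that point. In particular it receives their values and all derivatives that exist there.

\begin{theorem}\label{th:lower}
There is an absolute constant $\kappa_0$ such that the following holds for all $N\ge2$, $\lambda<0$, $M$, $\eps$ and $\tau$ with $\kappa\ge\kappa_0$ and $|\lambda|\tau\le(10\kappa)^{-2}$. All the systems below satisfy (H0--H2), and their modes differ by constant vectors.
\begin{enumerate}
\item[(a)] For some system of dimension at most $CN\kappa^2$, the set $X$ contains at least $N^{c\kappa^2}$ points at mutual distances at least $4\eps$.
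\item[(b)] An algorithm that learns about the fields only by local queries, and solves the synthesis problem with margin $\eps$ for all such systems of that dimension, needs at least $N^{c\kappa^2}$ queries in the worst case. This remains true for randomized algorithms with success probability $2/3$.
\item[(c)] For some system, every linear subspace that passes within $\eps$ of all points of $X$ has dimension at least $N^{c\kappa^2}$.
\item[(d)] For the system in (a), every reduced model with the properties in Theorem \ref{th:reduce} has $m\ge c\kappa^2\ln N$.
\item[(e)] If $N=2$, then for every $n\ge4$ there is a system in $\R^n$ for which a cover of $X$ by balls of radius $\eps$ needs at least $\exp(cn\ln(1+\kappa^2/n))$ balls.
\end{enumerate}
\end{theorem}

\subsection{A dissipative memory}

Fix an integer $J\ge1$ and a number $a>0$. A \emph{cell} is a copy of $\R^{N-1}$, with basis $e_1,\dots,e_{N-1}$. The state is $x=(p,z)=(p,z_0,\dots,z_J)$. Here $p$ is a scalar and the \emph{register} $z_\ell$ consists of $2^\ell$ cells. For $\ell\ge1$ we split $z_\ell$ into halves $z_\ell^+$ and $z_\ell^-$, each of the same size as $z_{\ell-1}$. The value of $p$ will select an operation on the registers. Put
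\[
\theta_\ell=2^{-\ell/4},\qquad d_\ell=2^{3\ell/4}a .
\]

The \emph{window} of level $0$ is $I_0=[-a,0]$. Starting at $0$ and moving right, we lay consecutive intervals $I_1^+,I_1^-,\dots,I_J^+,I_J^-$. The two intervals $I_\ell^\pm$ have length $d_\ell$ and are the windows of level $\ell$. For a window $I$ of level $\ell$, let
\[
\chi_I(p)=\sin^2\bigl(\pi(p-\min I)/d_\ell\bigr)\ \text{ for }p\in I,\qquad \chi_I(p)=0\ \text{ otherwise}.
\]
Each window has an affine field $A_I(z)$, whose components are zero except as follows.
\begin{itemize}
\item For $I=I_0$, the $z_0$-component is $(ae_1-z_0)/a$.
\item For $I=I_\ell^\pm$, the components on the pair $(\xi,\zeta)=(z_{\ell-1},z_\ell^\pm)$ are $(-\zeta-\theta_\ell\xi,\ \xi-\theta_\ell\zeta)/d_\ell$. This is a damped rotation.
\end{itemize}
Let $\psi$ be the continuous function with $\psi(0)=0$ and slope $90\theta_\ell/d_\ell$ on each window of level $\ell$. Define
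\[
F(p,z)=\Bigl(-\psi(p),\ \sum_I\chi_I(p)A_I(z)\Bigr)
\]
on the convex set $\Omega$ of states where $p$ lies in a window and every cell has norm at most $2a$.

\begin{lemma}\label{lem:diss}
On $\Omega$ we have $\|F\|\le C$ and $\langle F(x)-F(x'),x-x'\rangle\le0$.
\end{lemma}

\begin{proof}
We have $|\psi|\le180\sum_\ell\theta_\ell\le C$. For a window of level $\ell\ge1$, the pair $(\xi,\zeta)$ has $2^\ell$ cells, so
\[
\|A_I(z)\|\le\sqrt2\cdot2a\,2^{\ell/2}/d_\ell\le3\theta_\ell .
\]
The bound $3\theta_\ell$ also holds for $\ell=0$. At most one $\chi_I(p)$ is nonzero, which proves the first claim.

Let $p$ be interior to a window $I$ of level $\ell$. Let $(s,v)$ be an increment of $(p,z)$, and let $v_I$ be the part of $v$ in the components on which $A_I$ acts. Then $\langle DA_I\,v,v\rangle=-(\theta_\ell/d_\ell)\|v_I\|^2$ and $|\chi_I'|\le2\pi\sqrt{\chi_I}/d_\ell$. Therefore
\[
\langle DF\,(s,v),(s,v)\rangle\le\frac{\theta_\ell}{d_\ell}\Bigl(-90s^2+6\pi|s|\sqrt{\chi_I}\,\|v_I\|-\chi_I\|v_I\|^2\Bigr)\le0,
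\]
because $36\pi^2<360$. Integration along segments and continuity of $F$ give the second claim.
\end{proof}

\subsection{Writing into the memory}

Let $u_1=-u_2$ be the vector of length $B_0$ along the $p$-axis. For $3\le j\le N$, let $u_j$ be the vector $e_{j-1}$ in the register $z_0$. Consider
\begin{equation}\label{eq:relaxed}
\dot x=-2x+F(x)+u(t),\qquad x(0)=0,\qquad u(t)\in\operatorname{conv}\{u_1,\dots,u_N\}.
\end{equation}

\begin{lemma}\label{lem:write}
There are absolute constants $B_0\ge1$ and $c_0,c_1\in(0,1)$ such that the following holds when $a=c_02^{-J}$. Let $v$ consist of $2^{J-1}$ cells, each of the form $\alpha e_i$ with $0\le\alpha\le c_1a$, where $\alpha$ and $i$ depend on the cell. Then \eqref{eq:relaxed} has a solution that stays in $\Omega$ and along which $z_J^+(t)$ is always a multiple of $v$. From some time $t^*\le1$ on, this solution has $z_J^+(t)=e^{-2(t-t^*)}v$ and all its other components are zero.
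\end{lemma}

\begin{proof}
The total length of the windows is at most $Cd_J\le C$. We can thus choose $B_0\ge1+\max|2p+\psi(p)|$. The input can then make $p$ follow any piecewise linear path of speed at most $1$ through the windows. We use two operations, each of which starts and ends with $p=0$.

\emph{Writing.} This operation lasts a time $\pi a\le1$ and starts with $z_0=0$. To write a multiple of $e_1$, move $p$ at constant speed to $-s$ and back, where $0\le s\le a/2$. Throughout, $z_0=\alpha e_1$ with $0\le\alpha\le a$. The final value of $\alpha$ is continuous in $s$ and vanishes for $s=0$. For $s=a/2$ it is at least $e^{-2}(1-e^{-\pi/2})a\ge a/10$. To write a multiple of $e_i$ with $i\ge2$, keep $p=0$ and use the input $su_{i+1}$ with $0\le s\le1/\pi$. In both cases any amplitude in $[0,a/10]$ can be written.

\emph{Transfer $(\ell,\pm)$.} Move $p$ to the midpoint of $I_\ell^\pm$ and back. Each window on the way, say of level $\ell'$, is crossed at constant speed in time $4\pi d_{\ell'}$, in each direction. Inside $I_\ell^\pm$, move at constant speed and spend a total time $\pi d_\ell$. The operation lasts at most $Cd_\ell$.

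The term $-2x$ multiplies all registers by a common scalar. Apart from this, a stay in a window $I$ of level $\ell'\ge1$ rotates the pair $(\xi,\zeta)$ through the angle $\varphi=d_{\ell'}^{-1}\int\chi_I(p(t))\,dt$ and multiplies it by $e^{-\theta_{\ell'}\varphi}$. The mean of $\chi_I$ over each stay is $1/2$. So $\varphi=2\pi$ for a crossing, and $\varphi=\pi/2$ in $I_\ell^\pm$. Hence, if $z_\ell^\pm$ is initially zero, the transfer moves the contents of $z_{\ell-1}$ into $z_\ell^\pm$ and leaves $z_{\ell-1}=0$. Its only other effect is to multiply each cell by a factor in $(0,1]$ that does not depend on the contents. Cells have norm at most $a$ between stays and at most $\sqrt2a$ during them, so the state remains in $\Omega$.

\emph{The schedule.} To fill $z_0$, write once. To fill $z_\ell$, fill $z_{\ell-1}$, do the transfer $(\ell,+)$, fill $z_{\ell-1}$ again, and do the transfer $(\ell,-)$. By induction this leaves the lower registers empty. We fill $z_{J-1}$, do the transfer $(J,+)$, and then set $u=0$. There are $2^{J-1}$ writes and $2^{J-\ell}$ transfers of level $\ell$. The total time is
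\[
t^*\le C\sum_{\ell=0}^J2^{J-\ell}d_\ell=C2^Ja\sum_{\ell=0}^J2^{-\ell/4}\le1
\]
if $c_0$ is small enough. The register $z_J^+$ is zero until the last transfer. That transfer rotates a pair $(\xi,0)$, so $z_J^+$ stays on one ray.

\emph{The losses.} Follow the contents of one cell. Windows of level $\ell\ge1$ affect them only while they are in $z_{\ell-1}$ or $z_\ell$. During that period at most three transfers reach these windows: two of level $\ell$ and one of level $\ell+1$. Each of them makes at most four stays in these windows, with angles at most $2\pi$. So the amplitude that was written is finally multiplied by a factor of at least
\[
c_2=e^{-2}\exp\Bigl(-24\pi\sum_{\ell\ge1}\theta_\ell\Bigr)>0 .
\]
This factor depends only on the position of the cell, and we compensate for it when writing. The lemma holds with $c_1=c_2/10$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

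\emph{The systems.} Apply Lemma \ref{lem:extend} with $\gamma=\tau$ to the pairs $(x,-F(x))$, $x\in\Omega$. We obtain a Lipschitz field $\hat F$ on the whole space such that $-\hat F$ is monotone, $\|\hat F\|\le C$, and
\begin{equation}\label{eq:Fhat}
\langle F(x)-\hat F(x'),x-x'\rangle\le\tau\qquad\text{for all }x\in\Omega\text{ and all }x'.
\end{equation}
We add a vector $q$ of output coordinates. Let $\beta$ be a $1$-Lipschitz function of $z_J^+$ with values in the unit ball of the output space. The modes are
\begin{equation}\label{eq:modes}
f_j(x,q)=\bigl(-2x+\hat F(x)+u_j,\ -2q+\beta(z_J^+)\bigr),
\end{equation}
and the initial point is $0$. These fields have OSL constant at most $-1$. Each is $-2\,\mathrm{id}$ plus a term of norm at most $M_0/2$, for an absolute constant $M_0\ge1$. We choose $M_0$ so that this is also true with $F$ in place of $\hat F$. Then (H0--H2) hold with $T=B(0,M_0/4)$, $\lambda=-1$ and $M=M_0$. We work in these units throughout, so that $\eps=M_0/\kappa$ and $\tau\le(10\kappa)^{-2}$.

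Take a solution $x$ from Lemma \ref{lem:write}, and solve $\dot q=-2q+\beta(z_J^+)$ with $q(0)=0$. Call $(x,q)$ the \emph{ideal curve} of $v$. It stays in $T$, is $M_0$-Lipschitz, and by \eqref{eq:Fhat} is a $\tau$-solution of \eqref{eq:modes}. Both parts of Theorem \ref{th:euler}, with $h=\tau$, show that some admissible trajectory stays within $10M_0\sqrt\tau\le\eps$ of the ideal curve for all time.

\emph{A code.} For (a)--(d), let $J\ge2$ and $k=2^{J-2}$. Represent the $N$ letters by the orthonormal two-cell vectors $(e_1,0),\dots,(e_{N-1},0),(0,e_1)$, multiplied by $c_1a$. A word $\omega\in U^k$ then defines a vector $v_\omega$ to which Lemma \ref{lem:write} applies.

A Hamming ball of radius $k/9$ has at most $2^{0.51k}N^{k/9}\le N^{2k/3}$ elements. A greedy choice therefore gives a set $\mathcal C$ of at least $N^{k/3}$ words, any two of which differ in at least $k/9$ places. Put
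\[
r=c_1a\sqrt k/9=\frac{c_0c_1}{36\sqrt k}.
\]
For distinct $\omega,\omega'\in\mathcal C$ and all real $s$,
\begin{equation}\label{eq:sep}
\|v_\omega\|=9r,\qquad\|sv_\omega-v_{\omega'}\|\ge3r .
\end{equation}
Take the largest $J$ for which $r\ge800\eps$. If $\kappa_0$ is large enough, then $J\ge2$ and $c\kappa^2\le k\le C\kappa^2$. The dimension of $x$ is $1+(N-1)(2^{J+1}-1)\le CN\kappa^2$.

Define the bumps $\beta_\omega(\zeta)=\max(0,r-\|\zeta-v_\omega\|)$. Their supports are disjoint. Along the ideal curve of $v_\omega$, all the other bumps vanish by \eqref{eq:sep}. Also $\beta_\omega\ge r/2$ on the time interval $[t^*,t^*+1/36]$. An output coordinate driven by $\beta_\omega$ thus reaches a value of at least $r/80\ge10\eps$. Afterwards the ideal curve tends to $0$.

\emph{(a)} Take one output coordinate and $\beta=0$. For each $\omega\in\mathcal C$, some point of $X$ has its component $z_J^+$ within $\eps$ of $v_\omega$. These points are at least $3r-2\eps\ge4\eps$ apart.

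\emph{(b)} Take one output coordinate, $S=T$ and $R=T\cap\{q\ge2\eps\}$. If $\beta=0$, then $q$ stays zero, and only the second answer of Definition \ref{def:problem} is valid.

Now let $\beta=\beta_\omega$. Cut the rule that follows the ideal curve of $v_\omega$ at a sampling time $\Theta\ge2$ at which that curve is within $\eps$ of $0$. The flow map of the resulting pattern has Lipschitz constant at most $1/2$ and moves $0$ by at most $2\eps$. Its iterates therefore keep $0$ within $B(0,4\eps)$. When the pattern is repeated, each period of the trajectory is within $5\eps$ of the ideal curve, and so enters $R$. Thus a correct rule exists, and the second answer is not valid.

The system with $\beta=\beta_\omega$ agrees with the system with $\beta=0$ outside the closed set $\{\|z_J^+-v_\omega\|\le r\}$. These sets are pairwise disjoint. Run an algorithm with at most $K$ queries on the system with $\beta=0$. For some $\omega$, it queries the corresponding set with probability at most $K/|\mathcal C|$. When it does not, it behaves identically on the two systems. The probabilities of the second answer must differ by at least $1/3$, so $K\ge|\mathcal C|/3$.

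\emph{(c)} Take $q\in\R^{\mathcal C}$ and $\beta=(\beta_\omega)_{\omega\in\mathcal C}$. This map is $1$-Lipschitz, because locally at most one of its components is nonzero. For each $\omega$, some point of $X$ has its output within $\eps$ of $\alpha_\omega e_\omega$, where $e_\omega$ is a basis vector and $\alpha_\omega\ge10\eps$. Take a subspace as in (c), project it to $\R^{\mathcal C}$, and let $P$ be the orthogonal projector onto the image. Then $\|e_\omega-Pe_\omega\|\le1/5$ for all $\omega$. The dimension of the subspace is at least $\operatorname{tr}P=\sum_\omega\|Pe_\omega\|^2\ge\frac{24}{25}|\mathcal C|$.

\emph{(d)} The decoder is $2$-Lipschitz and has error at most $\eps$. So the points in (a) give $|\mathcal C|$ reachable points of the reduced model at mutual distances at least $\eps$. Apply Theorem \ref{th:cover} to the reduced model with radius $C_1\eps$. The corresponding parameter is $32\kappa/C_1$. If the absolute constant $C_1$ is large, and $\kappa_0\ge C_1$, the cover has at most $N^{k/6}$ balls. By a volume comparison, each ball contains at most $(2C_1+1)^m$ of our points. Hence $(2C_1+1)^m\ge N^{k/6}$.

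\emph{(e)} Here we choose $J\ge1$ afresh and put $d=2^{J-1}$. For $N=2$, the dimension of $x$ is $4d$. Assume $4d\le n$, and take $n-4d$ outputs with $\beta=0$. By Lemma \ref{lem:write}, every point of the cube $[0,c_1a]^d$ is within $\eps$ of the projection of $X$ on $z_J^+$. A cover of $X$ by balls of radius $\eps$ thus gives a cover of the cube by balls of radius $2\eps$. Such a ball has volume at most $(10\eps/\sqrt d)^d$. The number of balls is therefore at least
\[
\bigl(c_1a\sqrt d/(10\eps)\bigr)^d=\bigl(c_3\kappa/\sqrt d\bigr)^d,\qquad c_3=c_0c_1/(20M_0).
\]
Take the largest $J$ with $4d\le\min(n,c_3^2\kappa^2)$. Then $c_3\kappa/\sqrt d\ge2$, and $d$ is comparable to $\min(n,\kappa^2)$. The logarithm of the bound is at least $cd\ln(1+\kappa^2/d)\ge cn\ln(1+\kappa^2/n)$. \qed

\subsection{Boxes in place of balls}

One might try to replace balls by boxes, and (H1) by contraction in the maximum norm. Theorem \ref{th:cover} then fails. The mechanism is close to the failure of Trotter's formula in general Banach spaces \cite{KP}.

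\begin{proposition}
For every $J\ge1$ there is a system with two Lipschitz modes on $[0,1]^{2J}$ and sampling period $40^{-J}$ with the following properties in the maximum norm. Its speed is at most $1$, it satisfies \eqref{eq:contract} with $\lambda=-1$, and its reachable set from $0$ contains $J$ points at mutual distances at least $1/5$.
\end{proposition}

\begin{proof}
Let $\chi$ be Lipschitz and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $h>0$, define mode $1$ on $[0,1]^2$ by
\[
\dot\xi=-\xi+\chi\bigl((\xi-\zeta)/h\bigr),\qquad\dot\zeta=-\zeta .
\]
Mode $2$ exchanges the roles of $\xi$ and $\zeta$. The square is invariant and the speed is at most $1$. In each row of the Jacobian, the diagonal entry plus the modulus of the other entry equals $-1$. This gives \eqref{eq:contract} in the maximum norm. The strip $|\xi-\zeta|\le2h$ is also invariant.

Start at $0$ and alternate the modes, holding each for a time $s\le1$. Suppose first that $s=h$. With $\chi$ replaced by $1$, the difference $\xi-\zeta$ is an alternating sum of modulus at most $h$. So $\chi$ does equal $1$ along the trajectory. Then $\xi+\zeta=1-e^{-t}$, and $\max(\xi,\zeta)\ge0.3$ at $t=1$.

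Suppose next that $s\ge40h$. During each holding interval, one coordinate is multiplied by $e^{-s}$ and the other ends at most $2h$ above it. So $\max(\xi,\zeta)\le2h/(1-e^{-s})\le0.1$ at all switching times.

Take the product of $J$ copies, with $h_i=40^{-i}$. Let $x_i$ be the state at time $1$ for the holding time $h_i$. If $i<i'$, then $x_i$ and $x_{i'}$ differ by at least $0.2$ in copy $i'$.
\end{proof}

\subsection{Analysis of the results}

Theorems \ref{th:cover} and \ref{th:synth} match parts (a), (b) and (e) of Theorem \ref{th:lower} up to the constant in the exponent. On this class, Runge--Kutta or Taylor steps, adaptive step sizes and randomization cannot improve the order of that exponent. The obstacle is the number of distinct places that the system can reach, and accurate integration does not reduce it. Part (b) says nothing about methods that inspect a formula for the fields, such as interval arithmetic. Parts (a) and (e) apply to every method whose output is a cover by balls of radius $\eps$.

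Theorem \ref{th:reduce} and part (c) show an exponential gap between two kinds of reduced model. Models that reconstruct the state in a linear subspace, such as Galerkin models, may need exponentially many variables. With a Lipschitz decoder, polynomially many always suffice.

\section{Final remarks}\label{sec:fr}

For systems that contract in the Euclidean norm, the number of modes and the ratio $M/(|\lambda|\eps)$ bound the cost of synthesis from a given initial point, and Euler's method attains the best possible order of exponent.

The results have limits. Our constants are large, and the reduced model is built from exponentially many Euler points, so Theorem \ref{th:reduce} is an existence result. We do not reduce the number of initial balls needed to cover a whole recurrence set, as required in \cite{LDCF}. The best reduced dimension lies between $\kappa^2\ln N$ and $\kappa^4\ln N$, and we have not closed this gap. Finally, the memory of Section \ref{sec:ex} relies on rotations. We do not know whether the lower bounds hold for two modes that are gradient flows of convex functions.

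\end{document}
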